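# Globally Convergent Variance Adjusted Actor Critic Algorithms with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic MDPs in which the objective is the mean of the return minus $\mu$ times its variance. We give a two-timescale actor-critic algorithm with linear function approximation whose policy has $m$ memory states. With exact features it converges almost surely to within $O(|\mu|T^3/m^2)$ of the optimum over all history-dependent policies, where $T$ bounds the expected episode length. A least-squares version with growing memory converges to the optimum itself, with error $\tilde O(i^{-1/2})$ after $i$ episodes. We show that the order $T^3/m^2$ is optimal for large $m$, and that improving on it is NP-hard even when the benchmark is the best memoryless policy.

## I. Introduction

Most of Reinforcement Learning (RL; [1]) in Markov Decision Processes (MDPs) concerns the expected return $J$. Actor-critic methods [2] optimize it with two coupled recursions: a critic estimates expectations from trajectories, and an actor uses the estimates to change the policy. When the variance $V$ of the return also matters, a natural objective is $\eta=J-\mu V$.

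In [3], Tamar and Mannor proposed an episodic actor-critic algorithm for this objective, with linear critics for the first two moments of the return. Their main theorem states that the gradient of $\eta$ tends to zero almost surely. A perturbation-based actor was studied in [4], finite-sample bounds were obtained in [5], [6], and nonparametric variance estimates were used in [7]. All of these guarantees concern stationary points, which may be poor. For example, if a single decision yields reward $1$ with a chosen probability $p$, and $0$ otherwise, then $\eta=p-\mu p(1-p)$. For $\mu>1$ this has a strict local maximum at $p=0$.

Global optimization calls for policies with memory. In [8] it was shown that dependence on the history can improve mean-variance performance, and that the problem for Markov policies is strongly NP-hard. The usual remedy is to append the accumulated reward to the state. This was used for exact planning with nonnegative integer rewards in [9], and for learning over a fixed horizon in [10], [11]. The closest work to ours is [10], which proves global guarantees for optimistic algorithms, and also for policy gradient algorithms when the return takes finitely many values. Real rewards are handled computationally in [8], [10] by rounding, and with $m$ values for the accumulated reward the resulting loss bound is of order $1/m$. The cost of finite memory was recently studied for partially observable MDPs in [12].

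In this work we replace the stationarity conclusion of [3] by a global one. Like [3], we use linear critics, two timescales, and one trajectory per update. Rewards are real, episodes have unbounded length, and $\mu$ may have either sign. The loss due to memory is $O(|\mu|T^3/m^2)$, so accuracy $\epsilon$ requires order $\epsilon^{-1/2}$ memory states rather than $\epsilon^{-1}$. We prove matching lower bounds.

The improvement comes from what the memory stores. In place of the accumulated reward it holds a forecast of the reward-to-go, which for $\mu>0$ is corrected by *half* of each temporal difference. Rounding this forecast has only a second-order effect. Several ingredients are borrowed. Controlled martingales were used as state variables in [13], and the recursion for the variance goes back to [14]. Our variational formula may be viewed as a dynamic counterpart of the scalar dual variable of [5]. The exponent $2$ is familiar from polygonal approximation of planar convex sets [15], and the convex set of attainable moment pairs was studied in [8].

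## II. Framework and Background

The MDP has a finite set $X$ of nonterminal states, an initial state $x_0\in X$, a terminal state $x^*$, a finite action set $U$, transition probabilities $P(y|x,u)$, and rewards $r:X\to[-1,1]$. For a function $f$ on $X\cup\{x^*\}$ we write $Pf(x,u)=\sum_yP(y|x,u)f(y)$. Let $\tau$ be the hitting time of $x^*$, and let $B=\sum_{t<\tau}r(x_t)$. For a fixed $\mu\neq0$ we set
$$
\eta(\pi)=\mathbb E^\pi[B]-\mu\,\mathrm{Var}^\pi[B],\qquad \eta^*=\sup_\pi\eta(\pi),
$$
where $\pi$ ranges over all randomized history-dependent policies. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption 1.** *Every stationary policy reaches $x^*$ almost surely from every state.*

By standard results on stochastic shortest paths [1], the function $\omega(x)=\sup_\pi\mathbb E^\pi[\tau\,|\,x_0=x]$ is then finite. We set $\omega(x^*)=0$ and let $T$ be a known upper bound on $\omega$. On $X\times U$ we have
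$$
1\le\omega\le T,\qquad P\omega\le\omega-1\le(1-1/T)\,\omega. \tag{1}
$$
Since $\tau^k\le k!\sum_{t_1\le\dots\le t_k}\mathbf 1\{t_k<\tau\}$, successive conditioning gives $\mathbb E\tau^k\le k!\,T^k$. Hence, from any state and under any policy,
$$
\mathbb E\tau^2\le2T^2,\qquad \mathbb E e^{\tau/(2T)}\le2. \tag{2}
$$

An *$m$-state controller* has a memory $j_t$ that takes values in a set of size $m$. It draws $u_t$ from a distribution determined by $(x_t,j_t)$, and then draws $j_{t+1}$ from a distribution determined by $(x_t,j_t,u_t,x_{t+1})$. For a given pair $(x,j)$, we call this choice of distributions a *decision*. The case $m=1$ gives the stationary policies used in [3].

## III. A Bellman Equation for the Variance Adjusted Return

In this section we construct a Bellman equation whose solution approximates $\eta^*$ from below. Let
$$
(a,b)=(2,2)\ \text{ if }\mu>0,\qquad (a,b)=(\tfrac12,-1)\ \text{ if }\mu<0.
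$$
In both cases
$$
ab=a+b,\qquad |\mu a|\le2|\mu|,\qquad |\mu|\le\mu b\le2|\mu|,\qquad 0\le\mu(a+b)\le4|\mu|. \tag{3}
$$

Consider any policy, together with a bounded real process $j_t$ generated from the history, possibly with independent randomization. Let $\mathbb E_t$ denote expectation given $x_0,j_0,u_0,\dots,x_t,j_t$. Let $J_t$ and $V_t$ be the corresponding conditional mean and variance of the reward-to-go, so that $|J_t|\le T$ and $V_t\le2T^2$. Define
$$
\Psi_t=J_t-\mu V_t-\mu b(J_t-j_t)^2,\qquad A_t=r(x_t)+J_{t+1}-J_t,\qquad D_t=r(x_t)+j_{t+1}-j_t.
$$

**Proposition 2.** *On the event $t<\tau$,*
$$
\Psi_t=r(x_t)+\mathbb E_t\big[\Psi_{t+1}-\mu aD_t^2\big]-2\mu b(J_t-j_t)\,\mathbb E_tD_t+\mu(a+b)\,\mathbb E_t\big[(D_t-A_t/a)^2\big]. \tag{4}
$$

*Proof.* We have $\mathbb E_tA_t=0$, $V_t=\mathbb E_t[V_{t+1}+A_t^2]$, and $J_{t+1}-j_{t+1}=J_t-j_t+A_t-D_t$. Therefore
$$
\Psi_t-r(x_t)-\mathbb E_t\Psi_{t+1}=\mu\,\mathbb E_t\big[b(A_t-D_t)^2-A_t^2\big]-2\mu b(J_t-j_t)\,\mathbb E_tD_t.
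$$
Since $ab=a+b$, we have $b(A-D)^2-A^2=(a+b)(D-A/a)^2-aD^2$, and (4) follows. ∎

The last term of (4) is nonnegative, so omitting it gives a lower bound. It vanishes when $D_t=A_t/a$, and it is quadratic in deviations from this rule. This is why unbiased rounding of the memory costs only a multiple of its variance.

Let $m=2N-1$ with $N\ge2$, and put $L=16T$ and $R=L\ln N$. Our memory set is
$$
G=\Big\{\pm L\ln\frac{N}{N-k}:\ k=0,\dots,N-1\Big\}\subset[-R,R].
$$
We consider functions $W$ on $(X\cup\{x^*\})\times G$ with $W(x^*,j)=-\mu bj^2$. At a pair $(x,j)$ with $x\in X$, a decision $\kappa$ determines the law of the next pair $(y,j')$. With $D=r(x)+j'-j$, define
$$
\mathcal T_\kappa W(x,j)=r(x)+\mathbb E^\kappa\big[W(y,j')-\mu aD^2\big]-2\mu b(T+|j|)\,\big|\mathbb E^\kappa D\big|,\qquad \mathcal TW=\max_\kappa\mathcal T_\kappa W. \tag{5}
$$
These operators are monotone and nonexpansive in the maximum norm. By (1), $\mathcal T$ is a contraction in the $\omega$-weighted maximum norm. Let $W^*$ be its fixed point, and let
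$$
\bar W=T+24|\mu|R^2=O\big(T+|\mu|T^2\ln^2m\big).
$$
The next proposition, proved in Appendix A, relates $W^*$ to the objective.

**Proposition 3.** *Under Assumption 1 the following hold.*

*(a) Suppose that a controller starts with memory $j_0\in G$, and that its decisions satisfy $\mathcal T_\kappa W^*\ge W^*-s$ at all $(x,j)$, where $s\ge0$. Then its objective is at least $W^*(x_0,j_0)-Ts$.*

*(b) $\|W^*\|_\infty\le\bar W$.*

*(c) $\eta^*-C|\mu|T^3/m^2\le\max_{j\in G}W^*(x_0,j)\le\eta^*$.*

We also need a dual form of (5). For a given $(x,j)$ let $c=j-r(x)$, and define
$$
\ell_{x,j}(\lambda)=r(x)+\mu ac^2-\lambda c,\qquad I_{x,j}=\big\{\lambda:\ |\lambda-2\mu ac|\le2\mu b(T+|j|)\big\}.
$$
Each interval $I_{x,j}$ lies in $[-K,K]$, where $K=16|\mu|R$. Since $D^2=j'^2-2cD-c^2$,
$$
\mathcal T_\kappa W(x,j)=\min_{\lambda\in I_{x,j}}\Big\{\ell_{x,j}(\lambda)+\mathbb E^\kappa\big[W(y,j')-\mu aj'^2+\lambda j'\big]\Big\}. \tag{6}
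$$
The laws induced by decisions are exactly the mixtures of those induced by the finitely many deterministic decisions. The minimax theorem therefore gives
$$
\mathcal TW(x,j)=\min_{\lambda\in I_{x,j}}\Big\{\ell_{x,j}(\lambda)+\max_uPF_{W,\lambda}(x,u)\Big\},\qquad F_{W,\lambda}(y)=\max_{j'\in G}\big\{W(y,j')-\mu aj'^2+\lambda j'\big\}. \tag{7}
$$
We write $Q^*_\lambda=PF_{W^*,\lambda}$. Both $F_{W,\lambda}$ and $Q^*_\lambda$ are $R$-Lipschitz in $\lambda$, and $\|Q^*_\lambda\|_\infty\le2\bar W$ for $|\lambda|\le K$.

## IV. Approximation of $W^*$, and the Resulting Controller

### A. A Linear Architecture for the Actor and the Critic

Let $\phi(x,u)\in\mathbb R^d$ be features with $\|\phi(x,u)\|\le1$. Following [16], we measure their quality by
$$
\zeta=\min_{\nu}\max_{x,u}\sum_y\big|P(y|x,u)-\phi(x,u)^\top\nu(y)\big|\in[0,1], \tag{8}
$$
where $\nu:X\cup\{x^*\}\to\mathbb R^d$. We have $\zeta=0$ in a linear MDP, and in every MDP if the features are tabular. The algorithm uses neither $\nu$ nor $\zeta$.

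Set $\iota=|\mu|T/m^2$, and let $\Lambda$ be the set of integer multiples of $\iota/R$ in $[-K,K]$. Then $|\Lambda|=O(Tm^2\ln^2m)$. Each $I_{x,j}$ has length at least $4|\mu|T$, so each of its points is within $\iota/R$ of $I_{x,j}\cap\Lambda$.

The actor keeps a vector $\theta_\lambda\in\mathbb R^d$ for each $\lambda\in\Lambda$. For $x\in X$, these vectors define
$$
W_\theta(x,j)=\mathrm{clip}\Big(\min_{\lambda\in I_{x,j}\cap\Lambda}\Big\{\ell_{x,j}(\lambda)+\max_u\phi(x,u)^\top\theta_\lambda\Big\}\Big),
$$
where clipping is to $[-\bar W,\bar W]$. They also define a softmax memory update for each $\lambda$:
$$
g_{\theta,\lambda}(j'|y)\propto\exp\Big(\frac{\ln m}{\iota}\big[W_\theta(y,j')-\mu aj'^2+\lambda j'\big]\Big),\qquad j'\in G.
$$

The critic evaluates these updates. Its targets are
$$
f^J_{\theta,\lambda}(y)=\sum_{j'}g_{\theta,\lambda}(j'|y)\,j',\qquad f^M_{\theta,\lambda}(y)=\sum_{j'}g_{\theta,\lambda}(j'|y)\big[W_\theta(y,j')-\mu aj'^2\big].
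$$
Both are Lipschitz in $\theta$ and can be computed from $r(y)$ and $\phi(y,\cdot)$. They satisfy $K|f^J_{\theta,\lambda}|\le\bar W$ and $|f^M_{\theta,\lambda}|\le2\bar W$. The critic keeps weights $w=(w^J_\lambda,w^M_\lambda)_{\lambda\in\Lambda}$, and approximates $Pf^J_{\theta,\lambda}$ by $\phi^\top w^J_\lambda$ and $Pf^M_{\theta,\lambda}$ by $\phi^\top w^M_\lambda$.

### B. The Controller

The controller $\pi_{\theta,w}$ starts from a memory $j_0$ that maximizes $W_\theta(x_0,\cdot)$. At $(x,j)$ it selects a distribution $p$ on $U\times\Lambda$ that maximizes
$$
\min_{\lambda'\in I_{x,j}}\Big\{\ell_{x,j}(\lambda')+\sum_{u,\lambda}p(u,\lambda)\,\phi(x,u)^\top\big(w^M_\lambda+\lambda'w^J_\lambda\big)\Big\}. \tag{9}
$$
Only the endpoints of $I_{x,j}$ matter, so this is a matrix game with two columns. The controller draws $(u,\lambda)\sim p$, takes action $u$, observes $y$, and draws $j'\sim g_{\theta,\lambda}(\cdot|y)$. Equivalently, $\lambda$ may be drawn from $p(\cdot|u)$ after $y$ is observed. Thus $\pi_{\theta,w}$ is an $m$-state controller.

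The errors of the actor and the critic are
$$
e_\theta(x)=\max_{u,\lambda}\big|\phi(x,u)^\top\theta_\lambda-Q^*_\lambda(x,u)\big|,\qquad e_\theta(x^*)=0,
$$
$$
\Delta(\theta,w)=\max_\lambda\Big\{\big\|\phi^\top w^M_\lambda-Pf^M_{\theta,\lambda}\big\|_\infty+K\big\|\phi^\top w^J_\lambda-Pf^J_{\theta,\lambda}\big\|_\infty\Big\}.
$$

**Proposition 4.** *Under Assumption 1, for all $\theta$, $w$, and $\lambda\in\Lambda$,*
$$
\big|\phi^\top(w^M_\lambda+\lambda w^J_\lambda)-Q^*_\lambda\big|\le Pe_\theta+\Delta(\theta,w)+4\iota\quad\text{on }X\times U, \tag{10}
$$
*and*
$$
\eta^*-\eta(\pi_{\theta,w})\le C\frac{|\mu|T^3}{m^2}+CT\big(\|e_\theta\|_\infty+\Delta(\theta,w)\big). \tag{11}
$$

*Proof.* The function minimized in (7) is $3R$-Lipschitz in $\lambda$, so restricting $\lambda$ to $\Lambda$ changes the minimum by at most $3\iota$. By Proposition 3(b), clipping does not increase the distance to $W^*$. Hence
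$$
|W_\theta(x,j)-W^*(x,j)|\le e_\theta(x)+3\iota. \tag{12}
$$
A softmax average of $m$ numbers at inverse temperature $(\ln m)/\iota$ is within $\iota$ of their maximum. Thus
$$
F_{W_\theta,\lambda}-\iota\le f^M_{\theta,\lambda}+\lambda f^J_{\theta,\lambda}\le F_{W_\theta,\lambda}. \tag{13}
$$
Inequality (10) follows from (12), (13), and $|\lambda|\le K$.

For (11), write $\Delta=\Delta(\theta,w)$, and let $\kappa(p)$ be the decision induced by a distribution $p$. By (6),
$$
\mathcal T_{\kappa(p)}W_\theta(x,j)=\min_{\lambda'\in I_{x,j}}\Big\{\ell_{x,j}(\lambda')+\sum_{u,\lambda}p(u,\lambda)\,P\big(f^M_{\theta,\lambda}+\lambda'f^J_{\theta,\lambda}\big)(x,u)\Big\},
$$
which differs from (9) by at most $\Delta$. Given $\lambda'\in I_{x,j}$, choose $\lambda\in\Lambda$ within $\iota/R$ of it. By (13) and the Lipschitz bounds,
$$
f^M_{\theta,\lambda}+\lambda'f^J_{\theta,\lambda}\ge F_{W_\theta,\lambda'}-3\iota.
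$$
Exchanging $\max_p$ and $\min_{\lambda'}$ and using (7), we obtain $\max_p\mathcal T_{\kappa(p)}W_\theta\ge\mathcal TW_\theta-3\iota$. The decisions of $\pi_{\theta,w}$ therefore satisfy $\mathcal T_\kappa W_\theta\ge\mathcal TW_\theta-3\iota-2\Delta$. By (12),
$$
\mathcal T_\kappa W^*\ge W^*-2\|e_\theta\|_\infty-2\Delta-9\iota,\qquad W^*(x_0,j_0)\ge\max_jW^*(x_0,j)-2\|e_\theta\|_\infty-6\iota.
$$
Parts (a) and (c) of Proposition 3 now give (11). ∎

## V. An Episodic Actor-Critic Algorithm

Let $x^i_0,u^i_0,\dots,x^i_{\tau^i}$ be the trajectory of episode $i$, and write $\phi^i_t=\phi(x^i_t,u^i_t)$. Let $\mathcal G_i$ denote the history before that episode. The policy that generates the episode may depend on $\mathcal G_i$ in any way, subject to the following condition.

**Assumption 5.** *There is $\sigma>0$ such that $\Sigma_i=\mathbb E\big[\sum_{t<\tau^i}\phi^i_t\phi^{i\top}_t\,\big|\,\mathcal G_i\big]\succeq\sigma I$ for all $i$.*

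For example, one may follow the current controller with probability $1-\rho$, and a fixed exploratory policy with probability $\rho>0$. Assumption 5 then holds if the features have full rank and the exploratory policy visits every state-action pair with positive probability. These are the rank and visitation assumptions of [3], imposed on a single policy. Taking traces shows that $\sigma\le T$.

After each episode, for every $\lambda\in\Lambda$ and $\bullet\in\{J,M\}$, the critic performs the update
$$
w^{\bullet,i+1}_\lambda=w^{\bullet,i}_\lambda+\alpha_i\sum_{t<\tau^i}\Big(f^\bullet_{\theta^i,\lambda}(x^i_{t+1})-\phi^{i\top}_tw^{\bullet,i}_\lambda\Big)\phi^i_t, \tag{14}
$$
and the actor performs the update
$$
\theta^{i+1}_\lambda=\theta^i_\lambda+\beta_i\big(w^{M,i}_\lambda+\lambda w^{J,i}_\lambda-\theta^i_\lambda\big). \tag{15}
$$

We also consider a *least-squares version* with batch size $n\ge2$. It starts from $\theta=0$ and uses $k=\lceil T\ln n\rceil+1$ batches of $n$ episodes. Within a batch, $\theta$ and the sampling policy are fixed. Each $w^\bullet_\lambda$ is set to a least-squares fit of $f^\bullet_{\theta,\lambda}(x_{t+1})$ on $\phi(x_t,u_t)$ over the transitions of the batch. After every batch but the last, (15) is applied with $\beta=1$. The output is the final controller $\pi_{\theta,w}$.

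**Theorem 6.** *Let Assumptions 1 and 5 hold.*

*(a) Let the step sizes $\alpha_i>0$ and $\beta_i\in[0,1]$ satisfy $\sum_i\alpha_i=\sum_i\beta_i=\infty$, $\sum_i\alpha_i^2<\infty$, and $\beta_i/\alpha_i\to0$. Then, from any initial weights, the iterates of (14)–(15) are almost surely bounded, and almost surely*
$$
\limsup_{i\to\infty}\big(\eta^*-\eta(\pi_{\theta^i,w^i})\big)\le C\frac{|\mu|T^3}{m^2}+C\frac{\bar WT^3}{\sigma}\,\zeta.
$$

*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output $\hat\pi$ of the least-squares version satisfies*
$$
\eta^*-\eta(\hat\pi)\le C\frac{|\mu|T^3}{m^2}+C\frac{\bar WT^3}{\sigma}\Big(\zeta+d\sqrt{\frac{\ln(dmnT/\delta)}{n}}\Big).
$$

*(c) Suppose that $\zeta=0$. Run the least-squares version successively with $n=2,4,8,\dots$ and $m=2\lceil n^{1/4}\rceil+1$. Let $\pi_i$ be the latest output after $i$ episodes in total. Then $\pi_i$ has $O(i^{1/4})$ memory states, and almost surely*
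$$
\eta^*-\eta(\pi_i)=O\big(i^{-1/2}\ln^3i\big).
$$

*Proof.* We begin with a deterministic bound for the actor. Suppose that $\Delta(\theta^i,w^i)\le\bar\Delta$ for all $i\ge i_0$. Let $s_{i_0}=\|e_{\theta^{i_0}}\|_\infty$ and $s_{i+1}=(1-\beta_i/T)s_i$. We claim that
$$
e_{\theta^i}\le(\bar\Delta+4\iota+s_i)\,\omega\qquad\text{for }i\ge i_0.
$$
This holds at $i_0$. If it holds at $i$, then by (1) the right side of (10) is at most
$$
(\bar\Delta+4\iota+s_i)(\omega-1)+\bar\Delta+4\iota\le\big(\bar\Delta+4\iota+(1-1/T)s_i\big)\,\omega.
$$
Taking the convex combination in (15) gives the claim at $i+1$. Since $T^2\iota=|\mu|T^3/m^2$, inequality (11) yields
$$
\eta^*-\eta(\pi_{\theta^i,w^i})\le C\frac{|\mu|T^3}{m^2}+CT^2(\bar\Delta+s_i). \tag{16}
$$

It remains to bound the critic error. Fix $\lambda$ and $\bullet$, and omit them from the notation. Let $\bar f$ be the uniform bound on the target $f_\theta$, namely $R$ or $2\bar W$. With $\nu$ attaining (8), put $\bar w(\theta)=\sum_y\nu(y)f_\theta(y)$. This map is bounded and Lipschitz, and
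$$
\|\phi^\top\bar w(\theta)-Pf_\theta\|_\infty\le\zeta\bar f. \tag{17}
$$

For part (a), let $h_i$ be the sum in (14). Then
$$
\mathbb E[h_i|\mathcal G_i]=-\Sigma_i\big(w^i-\bar w(\theta^i)\big)+\gamma_i,\qquad\|\gamma_i\|\le T\zeta\bar f,
$$
and by (2), $\mathbb E[\|h_i\|^2|\mathcal G_i]\le2T^2(\bar f+\|w^i\|)^2$.

We apply Proposition 9 of Appendix B twice. First, $\Sigma_i\bar w(\theta^i)+\gamma_i$ is bounded by a deterministic constant, so the proposition shows that $w^i$ is almost surely bounded. This holds for every critic weight vector. Since (15) forms convex combinations, $\theta^i$ is almost surely bounded as well.

Second, take $v_i=w^i-\bar w(\theta^i)$. Its recursion contains the additional term $-(\bar w(\theta^{i+1})-\bar w(\theta^i))$. This term is $\mathcal G_i$-measurable, and it is almost surely $O(\beta_i)=o(\alpha_i)$. The proposition gives $\limsup_i\|v_i\|\le T\zeta\bar f/\sigma$. Together with (17), this shows that
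$$
\limsup_i\Delta(\theta^i,w^i)\le6\bar WT\zeta/\sigma\quad\text{almost surely}.
$$
Since $\sum_i\beta_i=\infty$, we have $s_i\to0$ in (16), and (a) follows.

For part (b), condition on the history before a batch. Its episodes are then i.i.d., with expected Gram matrix $\Sigma\succeq\sigma I$. Consider the following sums over the transitions of the batch:
$$
\hat\Sigma=\frac1n\sum\phi_t\phi_t^\top,\qquad\hat\gamma=\frac1n\sum\phi_t\big(f_\theta(x_{t+1})-\phi_t^\top\bar w(\theta)\big).
$$
In absolute value, one episode contributes at most $\tau$ to an entry of $n\hat\Sigma$ and at most $3\bar f\tau$ to an entry of $n\hat\gamma$. Also, $\|\mathbb E\hat\gamma\|\le T\zeta\bar f$.

We use Bernstein's inequality [17, Sec. 2.8]: if $\mathbb Ee^{|Y|/K_0}\le2$ and $0<l\le n$, then the average of $n$ independent copies of $Y$ is within $CK_0\sqrt{l/n}$ of its mean with probability at least $1-2e^{-l}$. Take $l=\ln(6kd^2|\Lambda|/\delta)\le C\ln(dmnT/\delta)$. Let $\epsilon_n=C_1Td\sqrt{l/n}$, where $C_1$ is a sufficiently large absolute constant.

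If $\epsilon_n>\sigma/2$, then for large enough $C$ the bound in (b) exceeds $2T+2|\mu|T^2$, and so holds for every policy. Otherwise $l\le n$. By (2) and a union bound, with probability at least $1-\delta$ we have, for all batches and targets,
$$
\|\hat\Sigma-\Sigma\|\le\epsilon_n,\qquad\|\hat\gamma\|\le\bar f(T\zeta+\epsilon_n).
$$
On this event $\hat\Sigma\succeq\sigma I/2$, and the fitted weights satisfy $w-\bar w(\theta)=\hat\Sigma^{-1}\hat\gamma$. We may therefore apply (16) to the sequence of batches, with $\bar\Delta=C\bar W(T\zeta+\epsilon_n)/\sigma$. The initial actor error is at most $2\bar W$, so after $k-1$ actor steps $s\le2\bar W/n$. This proves (b).

For part (c), apply (b) with $\delta=1/n$ and use the Borel–Cantelli lemma. Almost surely, the run with batch size $n$ has error $O(n^{-1/2}\ln^{5/2}n)$. While its output is the latest one, $i=\Theta(n\ln n)$, and the claim follows. ∎

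The number of states does not appear in these bounds. For $\zeta=0$, part (b) gives an $\epsilon$-optimal controller with $O(1+\sqrt{|\mu|T^3/\epsilon})$ memory states. The expected running time is polynomial in $d$, $|U|$, $T$, $|\mu|$, $1/\sigma$, and $1/\epsilon$. The exponent of $n$ is the usual minimax one: two actions that yield rewards $\pm1$ with means $\pm\epsilon$ have equal variances, and order $\epsilon^{-2}$ episodes are needed to tell them apart.

## VI. Optimality of the Memory Term

We now show that the first term in Theorem 6 is necessary. For polynomial-time algorithms it remains necessary when $\eta^*$ is replaced by the optimum over the stationary policies of [3].

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Fix integers $H\ge1$ and $m\ge H^{3/2}$, and a rational $\mu\ge1/H$. Let $T=11H$, and consider MDPs in which every trajectory terminates within $T$ steps.*

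*(a) In one such MDP, every $m$-state controller has $\eta\le\eta^*-c_0\mu T^3/m^2$.*

*(b) It is NP-hard to distinguish such MDPs in which some deterministic stationary policy has $\eta=1/(4\mu)$ from those in which every $m$-state controller has $\eta\le1/(4\mu)-c_0\mu T^3/m^2$.*

The proof appears in Appendix C. Since a controller can be evaluated by simulation, part (b) has the following consequence. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an $m$-state controller within $c_0\mu T^3/(2m^2)$ of the best stationary policy.

On the hard instances, tabular features for the reachable pairs and uniform exploration give $\zeta=0$ and polynomial $d$ and $1/\sigma$. Theorem 6(b) therefore attains this threshold in polynomial time, up to an absolute constant.

Our constructions use a device from [8]. At the first step the episode ends with zero return with probability $1/2$, whatever the action. Write the return in the other case as $1/\mu+Z$. A direct computation gives
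$$
\eta=\frac1{4\mu}-\frac\mu4\big(\mathbb EZ^2+\mathrm{Var}\,Z\big). \tag{18}
$$
The same device shows that the exponent $1/2$ also governs the running time of planning, regardless of how policies are represented.

**Proposition 8.** *Given a model that satisfies Assumption 1, $\eta^*$ can be computed to within $\epsilon$ in $\tilde O\big(|X|^2|U|T(1+\sqrt{|\mu|T^3/\epsilon})\big)$ arithmetic operations. Under the Strong Exponential Time Hypothesis (SETH), there is no $s>0$ for which this can be done in time $\mathrm{poly}(\text{input size})\cdot\epsilon^{-1/2+s}$, even for acyclic MDPs and $\mu=1$.*

*Proof.* As a function of $\lambda$, $F_{W,\lambda}(y)$ is a maximum of $m$ affine functions. Hence $\max_uPF_{W,\lambda}(x,u)$ is convex and piecewise linear with $O(|X||U|m)$ pieces, and it can be built by sorting. Each minimum in (7) is then found by binary search. One application of $\mathcal T$ thus costs $\tilde O(|X|^2|U|m)$ operations. By (1), $O(T\ln(2+T\bar W/\epsilon))$ applications approximate $W^*$ to within $\epsilon/2$. Proposition 3(c) gives the first claim.

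Under SETH, for every $s'>0$ there is $s''>0$ such that Subset Sum with $n$ items and target $t$ cannot be solved in time $O(t^{1-s'}2^{s''n})$ [18]. Given an instance, discard the items larger than $t$. After the initial coin toss, let the policy accept or reject each item in turn, an accepted item paying its size divided by $t$. By (18), $\eta^*=1/4$ if the instance has a solution, and $\eta^*\le1/4-1/(4t^2)$ otherwise. Accuracy $\epsilon=1/(9t^2)$ therefore decides the instance. ∎

## VII. Conclusion

We have shown that an episodic actor-critic algorithm with linear critics can approach the global optimum of the variance-adjusted return. The loss due to $m$ memory states is of order $|\mu|T^3/m^2$, and this order is optimal in the range covered by Theorem 7.

The scope of the result differs from that of [3]. We do not assume countably many optima, a smooth objective, or positive reward-weighted occupancies. We do require all policies to be proper, and we require persistent exploration. Moreover, the actor step is a relaxed policy improvement step rather than a gradient step on $\eta$. With poor features our bound retains a term proportional to $\zeta$, whereas the stationarity statement of [3] has no such term.

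Several questions remain open. The number of weights used during learning is $O(dTm^2\ln^2m)$, so the quadratic saving applies to the memory of the controller and to planning, but not to the size of the critic. We have not optimized the powers of $T$, $d$, and $\sigma$ in the sampling error. Finally, the lower bound does not cover $\mu<11/T$ or $m<(T/11)^{3/2}$.

## Appendix A: Proof of Proposition 3

For a controller with memory in $G$, the quantity $\Psi_t$ is a function $\Psi(x_t,j_t)$, and $\Psi(x^*,j)=-\mu bj^2$. By (3), (4), and $|J_t-j_t|\le T+|j_t|$, we have $\Psi\ge\mathcal T_\kappa\Psi$. Under the hypothesis of (a), it follows that
$$
(W^*-\Psi)(x,j)\le s+\mathbb E^\kappa\big[(W^*-\Psi)(y,j')\big].
$$
Iterating until termination gives $W^*\le\Psi+Ts$. Since $\mu b\ge0$, the objective of the controller is at least $\Psi(x_0,j_0)$. This proves (a). Taking maximizing decisions, for which $s=0$, gives the upper bound in (c), and also $W^*\le T+2|\mu|T^2$.

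Let $J^*(x)$ be the optimal expected reward-to-go. Consider the decisions that follow a stationary policy attaining $J^*$ and leave the memory unchanged, so that $|D|\le1$. Iterating $W^*\ge\mathcal T_\kappa W^*$ gives
$$
W^*(x,j)\ge J^*(x)-|\mu|\big(2T+4T(T+|j|)+2j^2\big)\ge J^*(x)-6|\mu|(T+|j|)^2. \tag{19}
$$
Since $T\le R$, this completes the proof of (b).

We turn to the lower bound in (c). Fix any policy $\pi$. We attach to it a memory process that does not affect its actions, and hence does not affect $J_t$ or $V_t$. With $B_t=\sum_{s<t}r(x_s)$, the ideal memory is
$$
z_t=(1-1/a)(J_0-B_t)+J_t/a.
$$
It satisfies $z_0=J_0$, $r(x_t)+z_{t+1}-z_t=A_t/a$, and $|z_t|\le3T+t$.

For $|v|\le R$, let $\mathrm{rd}(v)$ be an independent random rounding of $v$ to its neighbors in $G$, with mean $v$. For $k\le N-2$, the $k$-th cell to the right of zero has length
$$
L\ln\frac{N-k}{N-k-1}\le\frac{2L}{N-k}.
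$$
The cell containing $v$ therefore has length at most $(2L/N)e^{|v|/L}$, and
$$
\mathrm{Var}[\mathrm{rd}(v)]\le(L/N)^2e^{2|v|/L}. \tag{20}
$$

Set $j_0=\mathrm{rd}(z_0)$, $\Xi_t=j_t-z_t$, and $j_{t+1}=\mathrm{rd}(z_{t+1}+\Xi_t)$, up to the bounded stopping time
$$
\varsigma=\min\{t:\ t=\tau,\ \text{ or }|\Xi_t|>T+t,\ \text{ or }5T+2t>R\}.
$$
After $\varsigma$ the memory is held constant. For $t<\varsigma$ we have $|z_{t+1}+\Xi_t|\le5T+2t\le R$, so the rounding is well defined. The stopped process $\Xi$ is a martingale whose increments are the rounding errors. Note that $e^{2(5T+2t)/L}\le2e^{t/(4T)}$ and $1+\tau\le4Te^{\tau/(4T)}$. From (20) and (2) we get
$$
\mathbb E\Xi_\varsigma^2=\mathbb E\Xi_0^2+\mathbb E\sum_{t<\varsigma}(\Xi_{t+1}-\Xi_t)^2\le\frac{2L^2}{N^2}\,\mathbb E\big[(1+\tau)e^{\tau/(4T)}\big]\le C\frac{T^3}{m^2}. \tag{21}
$$

Let $Y_t=\Psi_t-W^*(x_t,j_t)$. For $t<\varsigma$ we have $D_t=A_t/a+\Xi_{t+1}-\Xi_t$, so $\mathbb E_tD_t=0$. Given the history, the law of $(u_t,x_{t+1},j_{t+1})$ is that of some decision $\kappa$. Subtracting $W^*\ge\mathcal T_\kappa W^*$ from (4) gives
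$$
Y_t\le\mathbb E_tY_{t+1}+4|\mu|\,\mathbb E_t\big[(\Xi_{t+1}-\Xi_t)^2\big].
$$
Since $\Psi_0=\eta(\pi)-\mu b\,\Xi_0^2$, summing up to $\varsigma$ yields
$$
\eta(\pi)-\mathbb EW^*(x_0,j_0)\le\mathbb EY_\varsigma+4|\mu|\,\mathbb E\Xi_\varsigma^2. \tag{22}
$$

If $\varsigma=\tau$, then $Y_\varsigma=0$. Otherwise $\Psi_\varsigma\le J^*(x_\varsigma)+2|\mu|T^2$, and (19) gives
$$
Y_\varsigma\le8|\mu|(T+|j_\varsigma|)^2\le8|\mu|(4T+\varsigma+|\Xi_\varsigma|)^2.
$$
If $|\Xi_\varsigma|>T+\varsigma$, the last square is at most $25\,\Xi_\varsigma^2$. If not, then $v=5T+2\varsigma$ exceeds $R$, and the square is at most
$$
v^2\le v^2e^{2(v-R)/L}\le\frac2{N^2}(5T+2\tau)^2e^{\tau/(4T)}\le C\frac{T^2}{N^2}\,e^{\tau/(2T)}.
$$
By (2) and (21), $\mathbb EY_\varsigma\le C|\mu|T^3/m^2$. Substituting in (22) and taking the supremum over $\pi$ proves (c). ∎

## Appendix B: A Tracking Bound

**Proposition 9.** *Let $v_{i+1}=v_i+\alpha_ih_i$ be adapted to $(\mathcal G_i)$, where $\alpha_i>0$, $\sum_i\alpha_i=\infty$, and $\sum_i\alpha_i^2<\infty$. Suppose that*
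$$
\mathbb E[h_i|\mathcal G_i]=-\Sigma_iv_i+\gamma_i,\qquad\mathbb E[\|h_i\|^2|\mathcal G_i]\le C_i(1+\|v_i\|^2),
$$
*where $\Sigma_i\succeq\sigma I$, $\gamma_i$, and $C_i$ are adapted. Suppose also that, almost surely, $\sup_iC_i<\infty$ and $\limsup_i\|\gamma_i\|\le\bar\gamma$ for a constant $\bar\gamma$. Then $\limsup_i\|v_i\|\le\bar\gamma/\sigma$ almost surely.*

*Proof.* Fix $\varrho>\bar\gamma/\sigma$, and let $\Phi_i=(\|v_i\|-\varrho)_+^2$. The squared distance to a ball has a $2$-Lipschitz gradient, and $\|v_i\|^2\le2\varrho^2+2\Phi_i$. Hence
$$
\mathbb E[\Phi_{i+1}|\mathcal G_i]\le(1+p_i)\Phi_i+q_i-2\sigma\alpha_i\Phi_i,
$$
where
$$
p_i=2C_i\alpha_i^2,\qquad q_i=C_i\alpha_i^2(1+2\varrho^2)+2\alpha_i\|v_i\|\,(\|\gamma_i\|-\sigma\varrho)_+.
$$
The last term is eventually zero, so $p_i$ and $q_i$ are almost surely summable. For nonnegative adapted sequences that satisfy such an inequality with summable $p_i$ and $q_i$, the Robbins–Siegmund theorem [19] states that almost surely $\Phi_i$ converges and $\sum_i\alpha_i\Phi_i<\infty$. Thus $\Phi_i\to0$. Letting $\varrho$ decrease to $\bar\gamma/\sigma$ along a sequence completes the proof. ∎

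## Appendix C: Proof of Theorem 7

Let $q=\lceil1152\,m/H\rceil$ and $\epsilon_0=1/(8(H+2))$. Both parts use MDPs of the following form.

1. The episode starts with the coin toss of (18). If it continues, the reward $1/\mu$ is paid evenly over $H$ steps.
2. Rounds $t=0,\dots,H$ follow, each beginning and ending at a *checkpoint* state. Round $t$ produces a record $p_t$ and a payment $\xi_t$. The checkpoint after round $t$ is the state $(t,p_0,\dots,p_t)$.
3. The payment $\xi_0$ lies in $\Omega_0=\{0,\dots,H-1\}$ and is spread over $H$ steps. For $t\ge1$, the payment $\xi_t$ lies in $\Omega_t=\{0,1/q,\dots,1-1/q\}$ and takes one step.
4. At the last checkpoint the policy chooses $\vartheta\in\{0,1/q,\dots,2H\}$, and $\vartheta$ is deducted over $2H$ steps.

Besides its checkpoints and payment states, a round visits at most one further state. Thus $\tau\le7H+4\le T$, and all rewards lie in $[-1,1]$. With $S_t=\xi_0+\dots+\xi_t$, equation (18) holds with $Z=S_H-\vartheta$.

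In both constructions, $p_t$ has a fixed law and is independent of everything that precedes round $t$. We call the MDP *hiding* if, under any policy and given any history up to the start of round $t$, the law of $(p_t,\xi_t)$ is within total variation $\epsilon_0$ of the product of the law of $p_t$ and the uniform law on $\Omega_t$.

**A bound for hiding MDPs.** Fix an $m$-state controller in a hiding MDP. Let $\chi_t$ be the pair of state and memory at the checkpoint after round $t$. Define
$$
\hat S_t=\mathbb E[S_t|\chi_t],\qquad\mathcal V_t=\mathbb E\big[(S_t-\hat S_t)^2\big].
$$
Given $\chi_t$, the future is independent of the past. Hence $S_t-\hat S_t$ is orthogonal to every function of $\chi_t$ and the future. It follows that
$$
\mathcal V_t=\mathcal V_{t-1}+\mathbb E\big[(\hat S_{t-1}+\xi_t-\hat S_t)^2\big],\qquad\mathbb EZ^2\ge\mathcal V_H. \tag{23}
$$

Let $t\ge1$, and suppose that $\mathcal V_{t-1}\le1/8$. The variable $\hat S_t$ lies in a set $\mathcal C$ of at most $m$ points that is determined by $p_0,\dots,p_t$. If $|\hat S_{t-1}+\xi_t-\hat S_t|\le1/q$, then at least one of the following events occurs.

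- We have $|S_{t-1}-\hat S_{t-1}|>1$. This has probability at most $1/8$.
- The interval $[S_{t-1}-2,S_{t-1}+3]$ contains more than $48m/H$ points of $\mathcal C$. By coupling round by round, the joint law of the records and payments is within $(H+1)\epsilon_0$ of the law under which they are all independent and the payments are uniform. Under the latter law, fix everything except $\xi_0$. Each point of $\mathcal C$ lies in the interval for at most $6$ of the $H$ values of $\xi_0$. By Markov's inequality, the event has probability at most $1/8+(H+1)\epsilon_0$.
- The interval $[\hat S_{t-1}-1,\hat S_{t-1}+2]$ contains at most $48m/H$ points of $\mathcal C$, and $\hat S_{t-1}+\xi_t$ is within $1/q$ of one of them. Each point accounts for at most $3$ values of $\xi_t$. The event therefore has probability at most $144m/(Hq)+\epsilon_0\le1/8+\epsilon_0$.

These probabilities sum to at most $1/2$, so (23) gives $\mathcal V_t\ge\mathcal V_{t-1}+1/(2q^2)$. The sequence $\mathcal V_t$ is nondecreasing, and $1152\sqrt H\le q\le1153\,m/H$. Therefore
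$$
\mathcal V_H\ge\min\Big\{\frac18,\frac H{2q^2}\Big\}\ge\frac{H^3}{2\cdot1153^2\,m^2}.
$$
By (18) and (23), every $m$-state controller in a hiding MDP satisfies
$$
\eta\le\frac1{4\mu}-c_0\frac{\mu T^3}{m^2} \tag{24}
$$
for an absolute constant $c_0>0$.

**Part (a).** Let the records be empty, and let the payments be independent and uniform. This MDP is hiding. The history-dependent choice $\vartheta=S_H$ attains $\eta=1/(4\mu)$, so (24) proves (a).

**Part (b).** We use the hardness of Label Cover [20], [21]. An instance consists of a bipartite graph, a left alphabet $\mathcal A$, a right alphabet $\mathcal A'$, and a map $\varpi_e:\mathcal A\to\mathcal A'$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\varpi_e$ maps its left label to its right label. For every $\epsilon_1>0$ there are fixed alphabets for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most an $\epsilon_1$ fraction of them. We take $\epsilon_1=\epsilon_0^2/\max\{H,q\}$.

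Round $t$ proceeds as follows. A left vertex $v$ is drawn with probability proportional to its degree, and is shown in the state. The policy chooses a label $u\in\mathcal A$. Then a uniform edge $e=(v,v')$ at $v$ and a uniform function $\psi:\mathcal A'\to\Omega_t$ are drawn independently. The record is $p_t=(v',\psi)$, and the payment is $\xi_t=\psi(\varpi_e(u))$. Since $H$, $q$, and the alphabets are fixed, the MDP has polynomial size.

Suppose that some labeling satisfies all edges, and let the policy play its left labels. Each $\xi_t$ is then the value of $\psi$ at the label of $v'$. The last checkpoint therefore determines $S_H$, and a deterministic stationary policy attains $\eta=1/(4\mu)$.

Suppose instead that no labeling satisfies more than an $\epsilon_1$ fraction of the edges. Condition on the history before round $t$, and let $\rho_{v'}$ be the law of $\varpi_e(u)$ given $v'$. Label each right vertex $v'$ by a mode of $\rho_{v'}$, and label each left vertex by a sample of the policy's choice at that vertex. The expected fraction of satisfied edges is $\mathbb E_{v'}\max_s\rho_{v'}(s)$. Hence
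$$
\mathbb E_{v'}\sum_s\rho_{v'}(s)^2\le\mathbb E_{v'}\max_s\rho_{v'}(s)\le\epsilon_1.
$$

We finish with the argument of the leftover hash lemma [22]. For $\xi\in\Omega_t$, the conditional probability of $\xi_t=\xi$ given $(v',\psi)$ is $\sum_s\rho_{v'}(s)\mathbf 1\{\psi(s)=\xi\}$. Over the choice of $\psi$, this quantity has mean $1/|\Omega_t|$ and variance at most $\sum_s\rho_{v'}(s)^2/|\Omega_t|$. By the Cauchy–Schwarz inequality, the law of $(p_t,\xi_t)$ is within total variation $\frac12\sqrt{|\Omega_t|\epsilon_1}\le\epsilon_0$ of the product law. The MDP is thus hiding, and (24) proves (b). ∎

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[2] V. R. Konda and J. N. Tsitsiklis, "On actor-critic algorithms," *SIAM Journal on Control and Optimization*, vol. 42, no. 4, 2003.

[3] A. Tamar and S. Mannor, "Variance adjusted actor critic algorithms," arXiv:1310.3697, 2013.

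[4] L. A. Prashanth and M. Ghavamzadeh, "Actor-critic algorithms for risk-sensitive MDPs," in *Advances in Neural Information Processing Systems*, 2013.

[5] T. Xie, B. Liu, Y. Xu, M. Ghavamzadeh, Y. Chow, D. Lyu, and D. Yoon, "A block coordinate ascent algorithm for mean-variance optimization," in *Advances in Neural Information Processing Systems*, 2018.

[6] T. Sangadi, L. A. Prashanth, and K. Jagannathan, "A finite-sample analysis of an actor-critic algorithm for mean-variance optimization in a discounted MDP," arXiv:2406.07892, 2024.

[7] S. K. Panda, T. Li, Y. Xiang, and R. Liu, "Nonparametric variance-penalized actor-critic: Statistical inference for risk-sensitive reinforcement learning," arXiv:2609.14327, 2026.

[8] S. Mannor and J. N. Tsitsiklis, "Mean-variance optimization in Markov decision processes," in *International Conference on Machine Learning*, 2011; arXiv:1104.5601.

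[9] J. Piribauer, O. Sankur, and C. Baier, "The variance-penalized stochastic shortest path problem," in *ICALP*, 2022.

[10] K. Wang, D. Liang, N. Kallus, and W. Sun, "A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents," arXiv:2403.06323, 2024.

[11] C. Chávez and Y. Li, "Sample complexity for Markov decision processes and stochastic optimal control with static risk measures," arXiv:2604.04795, 2026.

[12] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[13] B. Bouchard, R. Elie, and N. Touzi, "Stochastic target problems with controlled loss," *SIAM Journal on Control and Optimization*, vol. 48, no. 5, 2009.

[14] M. J. Sobel, "The variance of discounted Markov decision processes," *Journal of Applied Probability*, vol. 19, pp. 794–802, 1982.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, no. 3, 1974.

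[16] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," in *Conference on Learning Theory*, 2020.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," in *SODA*, 2019.

[19] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, 1998.

[21] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.

[22] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *STOC*, 1989.
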